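# Coded Packing: Uniform DNN Compression through Learned Codebooks, with Optimal Exponent 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse quantized compression replaces a full-precision network by one with few nonzero weights, all drawn from a learned codebook of $K$ real values. We ask how many nonzero weights are needed if the compressed network, which may be deeper, must match an arbitrary given network on every input. For fixed-depth ReLU networks with $N$ inputs, $N$ outputs, width $N$ and $T\asymp N^2$ weights, we determine this number for every $K\ge2$ within a factor $O(\log N)$. For polynomially small error, and up to logarithms, it is $T$ when $K\le\sqrt T$, then $T^{3/2}/K$, and $T^{3/4}$ for all $K\ge T^{3/4}$, including unquantized networks. With one codebook per layer it is $\max\{T/\sqrt K,\,T^{3/4}\}$. The construction packs many weights into each codebook entry and repairs rounding failures with an expander code decoded inside the network. The lower bound combines the Borsuk–Ulam theorem with sign-pattern counting.

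## 1 Introduction

The SQS method of Wang, Jiang, Lin and Song (2025) prunes a pre-trained network and quantizes the remaining weights to $K$ levels. The levels are learned real numbers. The theory in that paper uses one codebook for the whole network, through the class $H(T,s,K)$ of networks with $s$ nonzero weights and $K$ distinct values. Its experiments give each layer its own levels.

These objects raise a question about the exchange rate between pruning and quantization. *Given $K$ learned levels, what fraction of nonzero weights suffices to reproduce every pre-trained network on every input? Does it matter whether the codebook is global or layer-wise?*

Known results leave a wide gap, even for $K=\infty$. A network with $s$ real weights has VC dimension $O(s^2)$ (Goldberg and Jerrum, 1995), so counting only forces $s\gtrsim\sqrt T$. The simulation of Vardi, Yehudai and Shamir (2022) uses more than $T$ weights and fails on a small set of inputs. To our knowledge, no uniform approximation with $T^{1-\Omega(1)}$ weights was known for input dimension comparable to the width.

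We show that the correct exponent is $3/4$. Table 1 gives the dependence on $K$.

**Table 1.** The optimal non-zero rate $s/T$ for polynomially small uniform error, up to logarithmic factors.

| Codebook | $2\le K\le N$ | $N\le K\le N^{3/2}$ | $N^{3/2}\le K\le N^2$ |
|---|---|---|---|
| Fixed in advance | $1$ | $1$ | $1$ |
| Learned, global | $1$ | $N/K$ | $N^{-1/2}$ |
| Learned, layer-wise | $K^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |

The paper makes three contributions.

- We introduce *coded packing*, which uniformly approximates every dense $N\times N$ layer with $O(N^{3/2}\sqrt{\log(N/\varepsilon)})$ bounded weights for $\varepsilon\ge 2^{-N}$.
- We prove lower bounds that match within $O(\log N)$ for every codebook size. They allow any depth, any width and unbounded weights.
- We separate the two kinds of codebook. Learning a global codebook gains only a constant factor as long as $K\le N$, while layer-wise codebooks gain a factor of about $\sqrt K$.

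## 2 Preliminaries

**Full-precision networks.** Let $\sigma(z)=\max\{0,z\}$ and $\sigma_b(z)=\sigma(z-b)$. We consider networks
$$f_\theta(x)=W_{L+1}\sigma_{b_L}(W_L\cdots\sigma_{b_1}(W_1x))+b_{L+1}.\tag{1}$$
A *teacher* has $W_\ell\in[-1,1]^{N\times N}$ and $b_\ell\in[-1,1]^N$, so $T=(L+1)N(N+1)$. This is the architecture of Wang et al. (2025) with $N$ outputs, as for a run of consecutive layers in a larger model.

**Sparse quantized networks.** A *student* of $f_\theta$ is a network $f_{\tilde\theta}$ of the form (1), with any depth and widths, such that
$$\sup_{x\in[0,1]^N}\|f_\theta(x)-f_{\tilde\theta}(x)\|_\infty\le\varepsilon .$$
A layer is a pair $(W_\ell,b_\ell)$. The *size* of a layer or network is its number of nonzero parameters. We study the least $s$ such that every teacher has a student of size at most $s$, under three constraints:

- $s_{\rm glob}$: the student has at most $K$ distinct nonzero values.
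- $s_{\rm layer}$: each layer of the student has at most $K$ distinct nonzero values.
- $s_{\rm fix}$: the nonzero values lie in one set of $K$ reals, chosen before the teacher.

Logarithms have base 2.

**Standard layers and data layers.** A layer is *standard* if its parameters lie in $\{0,\pm\frac12,\pm1,\pm2\}$. We store a signed number $z$ as $(\sigma(z),\sigma(-z))$. Adding, subtracting, doubling, halving and taking a minimum or maximum then cost $O(1)$ standard weights. Since (1) has no skip connections, carrying a number costs $O(1)$ weights per layer.

A *data layer* has no biases. It carries neurons with weight 1, and it may also contain *data edges* with arbitrary weights in $[0,1]$.

**Reading digits.** Let $\mathrm d(y)$ be the distance from $y$ to $2\mathbb Z$, and let $\tau(z)=1-|2z-1|$. On $[0,1]$ we have $\tau(z)=\mathrm d(2z)$. Since $\mathrm d(2\,\mathrm d(y))=\mathrm d(2y)$, the $k$-th iterate is $\tau^k(z)=\mathrm d(2^kz)$ there.

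Let $D=2^k$ and $Z=\sum_{a\ge1}e_aD^{-a}$, with even integers $e_a\in[0,D/2]$. Both $Z$ and its tail $Z'=\sum_{a\ge2}e_aD^{1-a}$ lie in $[0,1]$, and $DZ=e_1+Z'$. Therefore
$$Z'=\tau^k(Z),\qquad e_1=2^kZ-\tau^k(Z).\tag{2}$$
Reading one digit thus takes $O(k)$ standard layers of size $O(1)$.

## 3 Methodology

Uniform approximations compose, so the main task is to approximate $x\mapsto Ax$ for one matrix $A\in[-1,1]^{N\times N}$.

### 3.1 Coded packing for a dense layer

Store a column of integers as the digits of one real weight. Multiplying that weight by an integer multiplies the whole column. To use this, the network must first round its input. A continuous function cannot round correctly everywhere, and one non-integer value can corrupt every digit. We therefore use many roundings that fail in different places, and correct the failures with a code.

#### 3.1.1 Rounding and error correction

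**Lemma 1.** *Let $q\ge1$ be an integer and $n\ge2$ a power of two. There are functions $R_0,\dots,R_{n-1}:[0,1]\to[0,2^q]$ such that, for every $x$:*

1. *$|R_t(x)-2^qx|\le1$ for all $t$;*
2. *$R_t(x)$ is an integer for all but at most one $t$.*

*Moreover, $O(q+\log n)$ standard layers of size $O(1)$ compute four auxiliary numbers from $x$. From these and $t$, a standard network of size $O(1)$ computes $R_t(x)$.*

**Lemma 2.** *There is an absolute constant $\kappa$, a power of two, with the following property. Let $g$ be a power of two and $n=\kappa g$. There are a matrix $E\in[-1,1]^{n\times g}$ and a map $\mathrm{Dec}:\mathbb R^n\to\mathbb R^g$, computed by $O(\log 2g)$ standard layers of size $O(n)$, such that for all $y,z$ and $\delta\ge0$,*
$$|z_t-(Ey)_t|\le\delta\ \text{ for all but at most } g \text{ indices } t\quad\Longrightarrow\quad\|\mathrm{Dec}(z)-y\|_\infty\le(2g)^8\delta .$$

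Both lemmas are proved in Appendix A. Lemma 2 adapts the parallel decoder of Sipser and Spielman (1996) to real numbers.

#### 3.1.2 Compression procedure

Let $N$ and $g\le N$ be powers of two, and let $2^{-\beta}$ be the target error. Set
$$m=N/g,\qquad n=\kappa g,\qquad q=\lceil\beta\rceil+10\log N+10,\qquad D=2g^24^q .$$
Split $A$ into $g\times g$ blocks $A_{ic}$ and $x$ into blocks $x_c\in[0,1]^g$, where $i,c\le m$. The $i$-th output block is $\sum_cA_{ic}x_c$.

The encoded block $EA_{ic}$ has entries in $[-g,g]$. Round the positive and negative parts of $2^qEA_{ic}$ down to even integers, and call the resulting $n\times g$ matrices $M_{2i-1,c}$ and $M_{2i,c}$. The learned levels are
$$\nu_{c,t,j}=\sum_{a=1}^{2m}(M_{a,c})_{tj}\,D^{-a}\in[0,1],\qquad c\le m,\quad 0\le t<n,\quad j\le g.\tag{3}$$
There are at most $mng=\kappa Ng$ of them.

#### 3.1.3 Inference procedure

The student keeps one register $Z_{c,t}$, initially zero, for each of the $mn=\kappa N$ pairs $(c,t)$.

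> **Algorithm 1: evaluating $Ax$.**
>
> 1. Compute the auxiliary numbers of Lemma 1 for all $N$ inputs. Generate the constants $0,\dots,n-1$.
> 2. For $j=1,\dots,g$, in parallel over $(c,t)$: compute $R_t(x_{c,j})$, and use one data layer to add $\nu_{c,t,j}R_t(x_{c,j})$ to $Z_{c,t}$.
> 3. For $i=1,\dots,m$:
>    - read the next two digits $e,e'$ of every register by (2), and set $z_{c,t}=4^{-q}(e-e')$;
>    - compute output block $i$ as $\sum_c\mathrm{Dec}(z_{c,\cdot})$, and carry it to the end.

**Remarks.** The usual way to obtain uniform accuracy is to take the median of shifted copies of a network. That is a repetition code. It would make every register hold all $N$ rows, and no weights would be saved. With a constant-rate code, each register holds only $N/g$ encoded rows. Encoding is free for the student because $E$ is absorbed into the codebook.

### 3.2 Theoretical justification of coded packing

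Lemmas 3 and 4 give the upper bounds, and Lemma 5 gives the lower bounds.

**Lemma 3.** *Let $N\ge2$ and $g\le N$ be powers of two, and let $\beta\ge\log N$. Algorithm 1 returns $Ax$ within $2^{-\beta}$ for every $x\in[0,1]^N$. It uses $O(g+N\beta/g)$ layers of size $O(N)$. All are standard except $g$ data layers, each with at most $\kappa N$ data edges.*

**Lemma 4.** *For $N\ge2$ and $\beta\ge\log N$, a standard network of size $O((N^2\beta+N\beta^2)/\log N)$ returns $Ax$ within $2^{-\beta}$ for every $x\in[0,1]^N$.*

**Lemma 5.** *Let $N$ be large, $2^{-N}\le\varepsilon\le1/N$ and $\beta=\log(1/\varepsilon)$. There is a family of teachers with the following properties, where $c>0$ is absolute.*

1. *A student of size $s$ for any member has at most $3s/N$ layers.*
2. *If every member has a student of size at most $s$ with at most $V\le s$ distinct nonzero values, then*
$$s\,(1+V/N)\ge cN^2\beta/\log N.\tag{4}$$
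3. *If these values all lie in one fixed set of at most $N^2$ reals, then $s\ge cN^2\beta/\log N$.*

**Theorem 1.** *Fix $L\ge1$. Let $N$ be large, $2\le K\le\infty$, $2^{-N}\le\varepsilon\le1/N$ and $\beta=\log(1/\varepsilon)$. Define*
$$\Phi(u)=\frac{N^3u}{N+K}+\sqrt{N^3u},\qquad\Psi(u)=N^2\sqrt{\frac{u}{\min\{K,N\}}}.$$
*With constants depending only on $L$:*

- *(a) $\ \Phi(\beta/\log N)\lesssim s_{\rm glob}\lesssim\Phi(\beta)$.*
- *(b) $\ \Psi(\beta/\log N)\lesssim s_{\rm layer}\lesssim\Psi(\beta)$.*
- *(c) $\ s_{\rm fix}\asymp N^2\beta/\log N$ for $K\le N^2$, and $s_{\rm glob}$ has this same order for $K\le N$.*

*The upper bounds use parameters in $[-1,1]$. The lower bounds allow arbitrary real parameters.*

*Sketch of Proof.* Loading the registers costs $Ng$ weights and reading them costs $N^2\beta/g$. A global codebook permits $g\lesssim K/N$. With layer-wise codebooks, loading can be spread over more layers. Optimizing $g$ gives the upper bounds.

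Conversely, a uniformly accurate student must keep $\Omega(N)$ neurons in every layer, so its depth is $O(s/N)$. Each learned level then contributes $O((s/N)\log N)$ bits to the count of activation patterns. Appendix B gives the complete proof.

**Remark.** For $K=\infty$, the theorem places the number of real weights needed to reproduce every teacher between constant multiples of $T^{3/4}\sqrt{\beta/\log T}$ and $T^{3/4}\sqrt\beta$. The student has width $O(N)$ and depth $O(\sqrt{N\beta})$.

The saving is in nonzero weights and arithmetic operations on reals. It is not a saving in stored bits: the levels (3) contain $\Theta(N^2\beta)$ binary digits in total.

## 4 Related Work

**Quantized networks.** Ding et al. (2019) and Beknazaryan (2022) approximate functions using a few fixed weight values. Ou, Schenkel and Bölcskei (2024) trade precision for depth on a fixed grid. By Theorem 1(c), fixed codebooks of polynomial size cannot reduce the order of the weight count in our problem. Lemma 4 uses the grouping idea of Lupanov (1956) and Pippenger (1976).

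**Information stored in real weights.** Digit extraction is due to Bartlett, Maiorov and Meir (1998), and Yarotsky (2018) brought it into approximation theory. Vardi, Yehudai and Shamir (2022), the closest earlier simulation result, pack *activations* into one number and read them with the tent map of Telgarsky (2016). They obtain $\tilde O(N^2L^2)$ parameters and accuracy with high probability. Packing matrix entries is the classical Kronecker substitution; see Lürwer-Brüggemeier and Ziegler (2008).

For Hölder functions in fixed dimension, Nagler (2026) finds the exact width–depth rate. Zhang (2026) shows that with tied weights, and smoothness at most one, the rate is governed by the product of size and number of free reals. In our high-dimensional problem, (4) shows that this product is divided by $N$.

**Uniform approximation and topology.** Median repair of transition regions comes from Lu et al. (2021). Nagler (2026) uses a version whose number of copies is linear in the input dimension. Topological restrictions on width appear in Hanin and Sellke (2017) and Park et al. (2021). We use such a restriction to bound depth, and then apply the layer-by-layer counting of Bartlett et al. (2019).

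**Coded computation.** Encoding a matrix so that its product survives faulty processors goes back to Huang and Abraham (1984); see also Lee et al. (2018). Expander decoding over the reals was studied by Guruswami, Lee and Wigderson (2008), and median updates by Berinde, Indyk and Ružić (2008). The new step here is to treat the rounding failures of a continuous network as such faults.

## 5 Conclusion

We determined, within one logarithmic factor, how many nonzero weights a $K$-level network needs to reproduce any fixed-depth dense network uniformly. The best possible count is about $T^{3/4}$. A global codebook reaches it at $K\approx T^{3/4}$, and layer-wise codebooks reach it at $K\approx T^{1/2}$.

### Limitations

The results concern representation. The student has a different architecture from the teacher, uses high-precision arithmetic and has very large constants. We do not claim that variational training finds it.

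The lower bound uses $\Omega(N)$ outputs, accuracy at all real inputs, and the absence of free skip connections. The upper bound also holds for scalar outputs and for networks with skip connections, but its optimality there is open. The logarithmic gaps in parts (a) and (b) also remain.

## Appendix A. Derivation of the Building Blocks

### A.1 Proof of Lemma 1

Put $y=2^{q+1}x$. The four auxiliary numbers are
$$S=\tfrac12(y-\mathrm d(y)),\qquad\phi=1-\mathrm d(y),\qquad\gamma=\sigma\big(\tfrac12-\mathrm d(y+\tfrac12)\big),\qquad\psi=2n\phi-\tfrac n2 .$$
They have the stated cost because $\mathrm d(y)=\tau^{q+2}(x/2)$ and $\mathrm d(y+\frac12)=\tau^{q+2}(x/2+2^{-q-3})$. Define
$$H_t=\mathrm{clip}_{[0,1]}(\psi-t),\qquad R_t=S+\mathrm{clip}_{[-4\gamma,4\gamma]}(H_t-\phi).$$
Choose $a\in\{0,\dots,2^q-1\}$ with $y\in[2a,2a+2]$.

If $y\le2a+1$, then $S=a$ and $\gamma=0$. Hence $R_t=a$ for all $t$.

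Otherwise $y=2a+1+\phi$, $S=a+\phi$ and $\gamma=\min\{\phi,1-\phi\}$. We have $H_t=0$ when $\phi\le\frac14$, $H_t=1$ when $\phi\ge\frac34$, and $4\gamma\ge1$ in between. In each case $|H_t-\phi|\le4\gamma$, so $R_t=a+H_t$. This is an integer unless $0<\psi-t<1$, which holds for at most one $t$.

In both cases $R_t$ and $2^qx$ lie in $[a,a+1]$. ∎

### A.2 Proof of Lemma 2

Take $\kappa=2^{54}$.

**Step 1: Choose the checks.** Form 33 independent partitions of the $n$ indices. In each, place every index uniformly and independently into one of $n/256$ bins.

Fix a set $U$ of size $u\le2g$ and reveal its $33u$ placements in order. Each lands in a bin already occupied by $U$ with conditional probability at most $256u/n$. If $U$ meets fewer than $31u$ bins, at least $2u$ such collisions occur. The probability that this happens for some $U$ is at most
$$\sum_{u=1}^{2g}\Big(\frac{en}{u}\Big)^u2^{33u}\Big(\frac{256u}{n}\Big)^{2u}=\sum_{u=1}^{2g}\Big(\frac{e\,2^{49}u}{n}\Big)^u\le\sum_{u\ge1}\Big(\frac e{16}\Big)^u<1 .$$

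Fix partitions for which it does not happen. Split each bin of size $w$ into $\lceil w/256\rceil$ pieces of size at most 256, called *checks*. Checks from different partitions count as distinct. There are at most $66n/256<n/2$ checks, and each index lies in exactly 33. Splitting preserves the property that
$$\text{every }U\text{ with }|U|\le2g\text{ meets at least }31|U|\text{ checks}.\tag{5}$$

**Step 2: Choose the encoder.** The vectors whose coordinates sum to zero on every check form a space of dimension at least $n/2\ge g$. Let $B$ be an $n\times g$ matrix of rank $g$ with columns in this space. Choose $g$ rows $I$ maximizing $|\det B_I|$, and set $E=BB_I^{-1}$. By Cramer's rule, the entries of $E$ lie in $[-1,1]$. Also $(Ey)_I=y$.

**Step 3: Decode.** In one round, simultaneously replace each $z_t$ by the median of the 33 estimates
$$-\sum_{t'\in\Gamma\setminus\{t\}}z_{t'},\qquad\Gamma\text{ a check containing }t.$$
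A round takes $O(1)$ standard layers of size $O(n)$.

Suppose $|z_t-(Ey)_t|\le\delta$ outside a set $F$ with $|F|\le g$. Let $F'$ consist of the indices $t$ for which at least 17 of the checks containing $t$ meet $F\setminus\{t\}$. For $t\notin F'$, at least 17 estimates are within $256\delta$ of $(Ey)_t$, and so is their median.

We claim that $|F'|\le|F|/2$. This is clear if $F$ is empty. Otherwise, suppose it fails, and choose $F''\subseteq F'$ with $|F|/2<|F''|\le|F|$. The set $U=F\cup F''$ satisfies $|U|\le2g$ and $|U|<3|F''|$.

Of the $33|U|$ incidences between $U$ and checks, at least $17|F''|$ belong to checks containing two or more elements of $U$. The number of checks that $U$ meets is therefore at most
$$33|U|-\tfrac{17}2|F''|<\big(33-\tfrac{17}6\big)|U|<31|U|.$$
This contradicts (5).

After $\log g+1$ rounds, the exceptional set is empty and the error is at most $256^{\log g+1}\delta=(2g)^8\delta$. The decoder returns the coordinates in $I$. ∎

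## Appendix B. Proof of Theorem 1

We first deduce the theorem from Lemmas 3–5.

**Step 1: Reduce to linear maps.** Let $P$ be the power of two with $N<P\le2N$. Let $h_\ell$ be the teacher's $\ell$-th hidden vector divided by $P^\ell$, with $h_0=x$. Then
$$h_\ell=\sigma(A_\ell(h_{\ell-1},1)),\qquad f_\theta=P^{L+1}A_{L+1}(h_L,1).$$
Here $A_\ell=[\,W_\ell/P,\ -b_\ell/P^\ell\,]$, with the bias sign reversed for $\ell=L+1$. Every row has $\ell_1$ norm at most 1, so $h_\ell\in[0,1]^N$.

Pad each $A_\ell$ with zeros to size $P\times P$. Replace it by the network of Lemma 3 or Lemma 4 with error $2^{-\bar\beta}$, where
$$\bar\beta=\beta+\log(L+1)+(L+1)\log P=O(\beta).$$
Replace $\sigma$ by clipping to $[0,1]$, which keeps the next input in the cube. The maps $A_\ell$ and clipping are nonexpansive in $\ell_\infty$, so the $L+1$ errors add. Finally, multiply by $P^{L+1}$ through repeated doubling, at cost $O(N\log N)$. The resulting error is at most $\varepsilon$.

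**Step 2: Reduce the standard values to $\pm\frac12$.** Prepend a layer containing four copies of each $x_j/2$ and of the constant $1/2$. Carry that constant through the network, and replace all later biases by edges from it. By positive homogeneity, all values are halved. We compensate with one extra doubling at the end.

Replace every other hidden neuron by four identical copies. For each copy of its target, realize a standard weight $w$ by $2|w|$ edges of weight $\operatorname{sign}(w)/2$ from distinct copies of its source. Realize a data edge by one edge of the same weight.

The size grows by a constant factor. Standard layers now use only $\pm\frac12$, and data layers use only $\frac12$ and their data values.

**Step 3: Upper bounds.** Since $\beta\le N$, Lemma 4 gives size $O(N^2\beta/\log N)$ with the fixed codebook $\{\pm\frac12\}$. This proves the upper bounds in (c). It also proves the upper bound in (a) when $K<2+(L+1)\kappa P$.

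For larger $K$, let $g$ be the largest power of two with
$$g\le\min\Big\{\frac{K-2}{(L+1)\kappa P},\ \sqrt{N\beta}\Big\}.$$
Then $g\le P$, and Lemma 3 uses at most $2+(L+1)\kappa Pg\le K$ values. The size is
$$O(Ng+N^2\beta/g)=O\big(N^3\beta/K+\sqrt{N^3\beta}\big)=O(\Phi(\beta)).$$

For (b), write $K_0=\min\{K,N\}$. Split each data layer into $\lceil\kappa P/(K_0-1)\rceil$ data layers. Each carries all current values and applies at most $K_0-1$ data edges. Every layer then has at most $K$ distinct nonzero values. The size is $O(N^2g/K_0+N^2\beta/g)$. Taking the largest power of two $g\le\sqrt{K_0\beta}\le N$ gives $O(\Psi(\beta))$.

**Step 4: Lower bounds.** Put $u=\beta/\log N\ge1$. Lemma 5(1) implies $s\ge N/3$.

For a global codebook, apply (4) with $V=\min\{K,s\}$. Using $V\le K$ gives $s\gtrsim N^3u/(N+K)$. Using $V\le s$ gives $s^2\gtrsim N^3u$. This proves (a).

For layer-wise codebooks, Lemma 5(1) lets us take $V\le\min\{3Ks/N,s\}\le3K_0s/N$. Then (4) gives $s\gtrsim N^2u$ or $s^2K_0\gtrsim N^4u$. Either implies $s\gtrsim\Psi(u)$, which proves (b).

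The lower bounds in (c) follow from Lemma 5(3) and from (a) with $K\le N$. ∎

### B.1 Proof of Lemma 3

**Accuracy.** Fix $x$. Call $(c,t)$ *sound* if $R_t(x_{c,j})$ is an integer for every $j\le g$. By Lemma 1, for each $c$ at most $g$ values of $t$ are not sound.

For a sound pair, step 2 of Algorithm 1 produces
$$Z_{c,t}=\sum_{a=1}^{2m}e_aD^{-a},\qquad e_a=\sum_{j=1}^g(M_{a,c})_{tj}R_t(x_{c,j}).$$
Each $e_a$ is an even integer between $0$ and $g\cdot g2^q\cdot2^q=D/2$. By (2), round $i$ reads $e_{2i-1}$ and $e_{2i}$ exactly.

The matrix $2^{-q}(M_{2i-1,c}-M_{2i,c})$ is entrywise within $2\cdot2^{-q}$ of $EA_{ic}$, whose entries lie in $[-g,g]$. The number $2^{-q}R_t(x_{c,j})$ lies in $[0,1]$ and is within $2^{-q}$ of $x_{c,j}$. Hence every sound pair satisfies
$$|z_{c,t}-(EA_{ic}x_c)_t|\le(2g+g^2)2^{-q}\le3g^22^{-q}.$$

The other pairs give arbitrary real numbers, which Lemma 2 permits. Thus $\mathrm{Dec}(z_{c,\cdot})$ is within $768g^{10}2^{-q}$ of $A_{ic}x_c$. Summing over the $N/g$ values of $c$ gives error at most $768N^{10}2^{-q}\le2^{-\beta}$.

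**Size.** Both $q$ and $\log D$ are $O(\beta)$.

- Step 1 takes $O(\beta)$ layers. The constants are generated by repeating $t\mapsto(2t,2t+1)$.
- Each of the $g$ passes in step 2 takes $O(1)$ layers, one of which is a data layer with at most $\kappa N$ data edges.
- Each of the $m$ passes in step 3 takes $O(\beta)$ layers.

Every layer has size $O(N)$. Indeed, there are $4N$ auxiliary numbers, $n\le\kappa N$ constants, $\kappa N$ registers and at most $N$ finished outputs. The $m$ decoders have size $O(n)$ per layer each, and summing their outputs costs $O(mg)=O(N)$. ∎

### B.2 Proof of Lemma 4

Let $v=2^{\lceil(\log N)/2\rceil}$ and $h=\lceil(\beta+\log N)/\log v\rceil=O(\beta/\log N)$. Approximate the magnitude of each entry of $A$, within $v^{-h}$, by a fraction with $h$ base-$v$ digits. This changes $Ax$ by at most $Nv^{-h}\le2^{-\beta}$.

Fix a row, a sign and a digit position. For each $e\in\{1,\dots,v-1\}$, the first layer sums the inputs whose entry has that sign and has digit $e$ in that position. This uses at most $N$ edges in total. The second layer makes $e$ copies of the $e$-th sum, and the third adds all copies. These two layers use at most $v^2\le4N$ edges.

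There are $2Nh$ such results, at total cost $O(N^2h)$. Scaling them by their powers of $1/v$ takes $O(h\log v)=O(\beta)$ layers of size $O(Nh)$. A final layer adds them with their signs. The total size is $O(N^2h+Nh\beta)$. ∎

### B.3 Proof of Lemma 5

Let $d=\lfloor N/2\rfloor\ge N/3$ and $J=\lfloor1/(3\varepsilon)\rfloor$. For large $N$, we have $\log J\ge\beta/2$. Consider the matrices
$$A=\begin{pmatrix}I_d\quad0\\U\end{pmatrix},\qquad U\in\{0,3\varepsilon,\dots,3\varepsilon(J-1)\}^{(N-d)\times N}.$$
Their entries lie in $[0,1]$. Each map $x\mapsto Ax$ is therefore a teacher: take $W_1=A$, identity matrices afterwards, and zero biases. There are at least $J^{N^2/2}$ members. Any two differ by at least $3\varepsilon$ at some standard basis vector, so they cannot share a student.

**Step 1: Bound the depth.** Suppose some layer of a student, hidden or output, has fewer than $d$ nonzero weights. Then at most $d-1$ of its neurons are nonconstant.

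Restrict to inputs $(\xi,0)$ with $\xi\in\partial[0,1]^d$. The Borsuk–Ulam theorem states that every continuous map $S^{d-1}\to\mathbb R^{d-1}$ identifies two antipodal points. Hence the layer takes the same value at some pair $\xi$ and $\mathbf 1-\xi$, and so does the student.

The teacher's outputs at these two inputs differ by 1 in some coordinate. This contradicts $\varepsilon<1/2$. The number of layers is therefore at most $s/d\le3s/N$, which proves (1). In particular, $s\ge N/3$.

**Step 2: Count wirings.** We may assume $s\le N^3$, since otherwise (2) and (3) follow from $\beta\le N$.

Discard hidden neurons that touch no nonzero parameter, leaving at most $2s$. A *wiring* records the layer of each remaining neuron, together with the position and codebook index of each nonzero parameter. With at most $\max\{s,N^2\}$ indices, there are $s^{O(s)}$ wirings.

For a fixed codebook, the wiring determines the student. Thus $s\log s\gtrsim N^2\beta$, which proves (3).

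**Step 3: Count the teachers served by one wiring.** We use Warren's bound in the form given by Anthony and Bartlett (1999, Theorem 8.3). If $p_1,\dots,p_M$ are polynomials of degree at most $r\ge1$ in $V\le M$ variables, the vector $(\mathbf 1\{p_i>0\})_i$ takes at most $2(2eMr/V)^V$ values. Consequently it takes at most $(11Mr)^V$ values, a bound that is trivial when $M<V$.

Fix a wiring and let its codebook $\mu$ range over $\mathbb R^V$. Evaluate the network at the $N$ standard basis vectors, and partition $\mathbb R^V$ one layer at a time.

Once the signs of all earlier pre-activations are fixed, the next layer has at most $sN$ nontrivial pre-activations over these inputs. Each is a polynomial in $\mu$ of degree at most $s$. Each hidden layer therefore multiplies the number of cells by at most $(11s^2N)^V$.

On a final cell, the $N^2$ outputs are polynomials of degree at most $s$. If the network is a student of a member of the family, then $U$ is determined by comparing these outputs with the thresholds $3\varepsilon(a+\frac12)$, $0\le a<J$. One cell thus serves at most $(11sN^2J)^V$ members.

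Combining these counts with Steps 1 and 2 gives
$$\tfrac12N^2\log J\le C\,(s+Vs/N)\log N+V\log J$$
for an absolute constant $C$. If $V\le N^2/4$, this yields (4). Otherwise $s\ge V>N^2/4$, so $sV/N\ge N^3/16\ge N^2\beta/16$, and (4) holds again. ∎
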